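# Online Model Selection at the Price of Compression

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online learner may predict with a mixture of its hypotheses, or it may commit to a single hypothesis before it sees the next input. The cumulative Hellinger error of a mixture is at most its redundancy, that is, its excess code length. We prove that a committed learner can meet the same bound. For every class of stochastic hypotheses, and for adversarial inputs, there is a randomized learner that always holds one member of the class, and whose expected error and expected number of mind changes up to time $T$ are both $O(1+R_T)$. Here $R_T$ is the least worst-case redundancy that any predictor attains on the class, and the constant is absolute. The result covers classes on which Bayesian mixtures fail for every prior. The error bound persists if an adversary confines each choice to a shortlist containing the truth. In that setting $R_T$ is also a lower bound, up to constants, for each noise-free and each uniformly noisy class over a finite alphabet. The main tool is a prior on sequences of hypotheses, obtained by running a predictor on its own samples and probing it whenever no hypothesis can imitate it.

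## 1 Introduction

"It is a capital mistake to theorize before one has data," Holmes tells Watson. A learner who must name a theory before each new case cannot avoid this mistake. We ask how much it costs.

Poland [Pol06] compared the Bayesian answers for a countable class in which the truth $\mu$ has prior weight $w_\mu$. The mixture has total error at most $\log w_\mu^{-1}$ [Sol78]. The two methods that select a hypothesis have weaker guarantees. For the most probable hypothesis the bound is $O(w_\mu^{-1})$ [PH05]. For a posterior sample it is $O(\Pi\log w_\mu^{-1})$, where the entropy potential $\Pi$ may be huge or infinite. Continuously parameterized classes were left open.

Are these losses caused by the particular rules, or by selection itself? We show that selection can match the redundancy bound of any predictor, on any class, within a constant factor. The selected hypothesis rarely needs to be replaced.

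### 1.1 Contributions and outline

Section 2 describes the setting, states the results and compares them with earlier work. The main result is Theorem 2. Theorem 3 adds shortlists and a converse, and Theorem 4 gives a stronger comparison for sequence prediction. All proofs are in Section 3.

## 2 Learning with one hypothesis at a time

### 2.1 What is given? Classes, inputs, distances

In round $t=1,2,\dots$ an input $z_t\in\mathcal Z$ is followed by an observation $x_t\in\mathcal X\subset\mathbb R^d$. A *hypothesis* $\nu$ assigns a distribution $\nu(\cdot|z)$ on $\mathcal X$ to every input. A *class* $\mathcal C$ is any nonempty set of hypotheses. The observation $x_t$ is drawn from $\mu(\cdot|z_t)$ for an unknown $\mu\in\mathcal C$.

An *input strategy* chooses $z_t$ as a function of $x_{<t}$. It may be tailored to $\mu$ and to the learner, but it does not see the learner's coin flips. Randomized strategies are covered by conditioning on their randomness.

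All distributions on $\mathcal X$ have densities with respect to one $\sigma$-finite Borel measure. To keep measurability elementary, we assume that $\mathcal X$ or $\mathcal Z$ is countable. If $\mathcal X$ is countable, each process below has only countably many possible runs of a given length. Otherwise we take all strategies to be measurable, and shortlists to range over a countable family. Theorem 1 needs neither countability assumption.

We write $\Delta^2(p,q)=\int(\sqrt p-\sqrt q)^2\le2$ for the squared Hellinger distance, $D(p\|q)$ for the Kullback-Leibler divergence, and $\mathrm{TV}(p,q)=\frac12\int|p-q|$. Logarithms are natural. We use the standard inequalities $\mathrm{TV}^2\le\Delta^2\le D$, Pinsker's inequality $2\,\mathrm{TV}^2\le D$, and, for bounded $f$,

$$\mathbf E_Qf\le D(Q\|P)+\log\mathbf E_Pe^f. \tag{1}$$

We also use [YB98, Lemma 4]:

$$D(p\|q)\le(2+\log\kappa)\,\Delta^2(p,q)\quad\text{if }p\le\kappa q. \tag{2}$$

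### 2.2 Who learns? Predictors and selectors

A *predictor* $\rho$ outputs any distribution $\rho(\cdot|z_t,h_{<t})$, where $h_{<t}$ is the history of inputs and observations. A *selector* announces a hypothesis $\hat\nu_t\in\mathcal C$ **before** it sees $z_t$, and then predicts $\hat\nu_t(\cdot|z_t)$. Selectors may randomize. They are also known as proper learners.

Let $\Delta_t^2$ and $D_t$ compare the predictions that their two arguments make in round $t$. The *error* of either kind of learner and the *redundancy* of a predictor are

$$\mathrm{Err}_T(\rho)=\mathbf E\sum_{t\le T}\Delta^2_t(\mu,\rho),\qquad \mathrm{Red}_T(\rho)=\mathbf E\sum_{t\le T}D_t(\mu\|\rho).$$

For a selector, $\mathrm{Chg}_T=\mathbf E\,\#\{t<T:\hat\nu_{t+1}\ne\hat\nu_t\}$ is the expected number of *mind changes*. Our benchmarks are

$$R_T(\mathcal C)=\inf_\rho\sup\mathrm{Red}_T(\rho),\qquad E_T(\mathcal C)=\inf_\rho\sup\mathrm{Err}_T(\rho).$$

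The infima range over predictors, and the suprema over $\mu\in\mathcal C$ and input strategies. Thus $E_T\le R_T$.

### 2.3 Guarantees for selectors

We begin with the setting of [Pol06]. This case follows quickly from known tools and shows what to expect in general.

**Theorem 1** *For every countable class with prior $w$, there is a selector such that, for all $\mu$ and all input strategies,*

$$\mathrm{Err}_\infty\le10\log w_\mu^{-1},\qquad \mathrm{Chg}_\infty\le2\log w_\mu^{-1}.$$

In general no prior on $\mathcal C$ comes close to attaining $R_T$ (Example 6). The main theorem does not need one.

**Theorem 2** (Selection at the price of compression) *There is an absolute constant $c$ such that every class $\mathcal C$ has a selector with*

$$\mathrm{Err}_T+\mathrm{Chg}_T\le c\,\big(1+R_T(\mathcal C)\big)$$

*for all $T$, all $\mu\in\mathcal C$ and all input strategies. More generally, let $\mathcal C$ be a countable union of classes $\mathcal C_i$, with positive weights $w_i$ of sum at most one. Then one selector satisfies, for all $i$, all $\mu\in\mathcal C_i$, all $T$ and all input strategies,*

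$$\mathrm{Err}_T+\mathrm{Chg}_T\le c\,\big(1+\log w_i^{-1}+R_T(\mathcal C_i)\big). \tag{3}$$

Selection can be cheaper than $R_T$ when the class happens to contain a good compromise between its other members. The following game removes this advantage. Before round $t$, the adversary presents a finite *shortlist* $L_t\subset\mathcal C$ that contains $\mu$ and may depend on $x_{<t}$. The selector must choose $\hat\nu_t\in L_t$. Let $S_T(\mathcal C)$ be the minimax error of this game. We do not count mind changes here, since the adversary can force them.

**Theorem 3** (Shortlists and a converse)

*(i) Every class satisfies $S_T\le146\,(1+R_T)$.*

*(ii) If $\mathcal X$ is finite and $\nu(x|z)\ge\delta>0$ for all $\nu,x,z$, then $S_T\ge R_T/(2+\log\delta^{-1})$.*

*(iii) If $2\le|\mathcal X|=k<\infty$ and every $\nu(\cdot|z)$ is a point mass, then $S_T\ge(R_T-2)/(84\log k)$.*

Parts (ii) and (iii) hold class by class. In (iii), $E_T$ may stay bounded while $R_T$ grows, so the cost of selection follows the code length and not the prediction error.

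In *sequence prediction* the input is the past, $z_t=x_{<t}$. The selector then knows the next input, and the difficulty lies in the mind changes. Here we can compare with the error of a predictor directly.

**Theorem 4** (Sequence prediction) *There is an absolute constant $c$ with the following property. Let $\mathcal X$ be finite and $z_t=x_{<t}$. For every class, every horizon $T$ and every predictor $\rho$, some selector satisfies*

$$\mathrm{Err}_T+\mathrm{Chg}_T\le c\,\big(1+\mathrm{Err}_T(\rho)\big)\quad\text{for each }\mu\in\mathcal C.$$

### 2.4 Implications: convergence and the price of selection

The selector of Theorem 1 almost surely settles on a final hypothesis $\hat\nu$, and $\sum_t\Delta_t^2(\mu,\hat\nu)<\infty$. The prior may have infinite entropy. In particular, the canonical universal prior is allowed, for which the bound of [Pol06] is infinite. Semimeasures can be included as false hypotheses by assigning their missing mass to an extra symbol.

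Theorem 2 gives $O(m\log T)$ error and mind changes for every $m$-parameter class with the usual redundancy $O(m\log T)$. It transfers nonparametric rates without a logarithmic loss. It also matches a given predictor hypothesis by hypothesis. For a fixed horizon, let $\mathcal C_i$ consist of the hypotheses on which its worst-case redundancy is at most $i$, and use $w_i=2^{-i}$ in (3).

**Corollary 5** *The selector of Theorem 2 has the following properties.*

*(i) If $\nu(\cdot|z)\le\kappa\,\nu'(\cdot|z)$ for all $\nu,\nu'\in\mathcal C$ and all $z$, then $\mathrm{Err}_T+\mathrm{Chg}_T=O\big((1+\log\kappa)(1+E_T)\big)$.*

*(ii) If $2\le|\mathcal X|=k<\infty$, then $\mathrm{Err}_T+\mathrm{Chg}_T=O\big((1+E_T)\log(k+\frac{kT}{1+E_T})\big)$.*

So under bounded likelihood ratios, selection is minimax optimal among all prediction methods, up to constants. The logarithm in (ii) cannot be removed (Example 12).

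### 2.5 Discussion

If some prior puts enough mass near the truth, then sampling anew in each round from a tempered posterior has error comparable to the mixture's bound [Zha06, CMB22]. This does not control mind changes, and it does not apply when no such prior exists. Logarithmic bounds on mind changes for enumerated deterministic classes go back to [BF72].

The closest work without priors concerns exact labels. For binary classes of Littlestone dimension $d$, a line of work by Hanneke, Livni and Moran [HLM21] and Daskalakis and Golowich [DG22] led to the proper learner of Chase and Mehalel [CM26], which makes $O(d\log T)$ mistakes. Exact real labels are treated in [DG22], with polylogarithmic overhead. Since $E_T\le2d$ for a binary class [Lit88], Corollary 5(ii) recovers the bound of [CM26] and extends it to mind changes. We know of no earlier constant-factor theorem of this kind for general stochastic classes with adversarial inputs.

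We borrow the following ideas.

- The alternative between a good random hypothesis and a random input that refutes every hypothesis is used in [HLM21, DG22, CM26].
- The principle that online learnability implies a minimax theorem is from [HLM21, DG22].
- Experts that run a learner on guessed labels appear in [BPS09].
- The resampling rule of Lemma 8 is the shrinking dartboard of [GVW10].

The earlier proper learners measure progress by the fall of a combinatorial dimension. We measure it by the redundancy of an arbitrary predictor on data that it generates itself. This needs no discretization, and it applies to whole blocks of rounds.

Our results have limits. They assume $\mu\in\mathcal C$, the constants are large, and the construction is not computationally efficient. They give no new bound for plain posterior sampling. The converse is proved only for the two kinds of classes in Theorem 3.

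## 3 Technical results

We first show why a prior on the class is not enough.

**Example 6** Let $\mathcal X=\{0,1\}$ and $\mathcal Z=\{1,\dots,N\}$. Let $\nu_j(1|z)$ be $\frac34$ for $z=j$ and $\frac14$ otherwise. Mixing over the $T+1$ guesses for the round in which the special input first occurs, if it does, gives $R_T\le\log(T+1)$.

Now take any prior, choose $\mu$ of weight at most $1/N$, and repeat its special input. The posterior weight of $\mu$ stays below $3^T/(N-1)$. For large $N$, both the Bayes mixture and posterior sampling therefore have error $\Omega(T)$.

We shall use a prior on sequences of hypotheses that is allowed to depend on past inputs.

**Definition 7** A selector is *blind* if it ignores the observations. A blind selector $P$ is described by the discrete laws $P(e_{1:t})$ of its first $t$ announcements. These depend only on $z_{<t}$, and on $L_{1:t}$ if there are shortlists. For $a\in\{0,1\}$, the *complexity* of $\mu$ is

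$$\mathcal K_T^a(P,\mu)=\sup\,\inf_Q\Big\{D(Q\|P)+\mathbf E_{e\sim Q}\Big[\sum_{t\le T}\Delta_t^2(\mu,e_t)+a\,\#\{t<T:e_{t+1}\ne e_t\}\Big]\Big\}.$$

The supremum is over fixed sequences of inputs, and of shortlists containing $\mu$ if there are any. The infimum is over discrete laws $Q$ on $\mathcal C^T$.

Taking marginals shows that $\mathcal K^a_T$ is nondecreasing in $T$.

**Lemma 8** *Given a blind selector $P$, a predictor $\xi$ and $a\in\{0,1\}$, there is a selector such that, for all $T$ and $\mu$,*

$$\mathrm{Err}_T+a\,\mathrm{Chg}_T\le18\,\mathcal K_T^a(P,\mu)+20\,\mathrm{Err}_T(\xi).$$

*It respects the shortlists if $P$ does.*

**Proof.** Condition on all inputs, observations and shortlists. They are independent of the selector's coins. With $e_0=e_1$, define

$$\ell_t(e_{1:t})=\Delta_t^2(e_t,\xi)+a\,\mathbb 1[e_t\ne e_{t-1}],\qquad v_t(e_{1:t})=P(e_{1:t})\exp\Big(-\sum_{s<t}\ell_s\Big).$$

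Let $W_t$ be the total mass of $v_t$, so that $W_1=1$. The selector holds a path $e_{1:t}$ and announces $e_t$. It starts with a draw from $v_1$. After round $t$ it keeps the path with probability $\exp(-\ell_t)$ and extends it according to $P$. Otherwise it draws a new path from $v_{t+1}/W_{t+1}$.

If the path has law $v_t/W_t$, the kept and extended paths contribute the measure $v_{t+1}/W_t$. So the next path has law $v_{t+1}/W_{t+1}$. The probability of a new draw is

$$r_t=\mathbf E[1-\exp(-\ell_t)]=1-W_{t+1}/W_t\le\log(W_t/W_{t+1}).$$

Summing and applying (1), we get for every $Q$

$$\sum_{t\le T}r_t\le-\log W_{T+1}\le D(Q\|P)+\mathbf E_Q\sum_{t\le T}\ell_t. \tag{4}$$

Put $X=\sum_{t\le T}\Delta_t^2(\mu,\xi)$. By the triangle inequality, the infimum of the right side is at most $2\mathcal K^a_T+2X$. Since $\ell_t\le3$, we have $\mathbf E\ell_t\le4r_t$. A mind change requires either a new draw or a change in the last step of the held path. The conditional value of $\mathrm{Err}_T+a\,\mathrm{Chg}_T$ is therefore at most

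$$2X+2\sum_t\mathbf E\ell_t+\sum_tr_t\le2X+9\,(2\mathcal K_T^a+2X).$$

Take expectations. □

**Proof of Theorem 1.** Let $P$ draw one hypothesis from $w$ and keep it. Let $\xi$ be the Bayes mixture, so that $\mathbf EX\le\mathrm{Red}_T(\xi)\le\log w_\mu^{-1}$. Apply (4) with $Q$ concentrated on the constant path $\mu$. This gives $\mathrm{Chg}_T\le\mathbf E\sum r_t\le2\log w_\mu^{-1}$.

Here $\ell_t\le2$, so $\mathbf E\ell_t\le2r_t/(1-e^{-2})$ and $\mathbf E\sum\ell_t\le4.63\log w_\mu^{-1}$. Minkowski's inequality yields $\mathrm{Err}_T\le(1+\sqrt{4.63})^2\log w_\mu^{-1}\le10\log w_\mu^{-1}$. □

### 3.1 Imaginary data and shortlists

Fix $T$ with $R_T<\infty$ and put $R=1+R_T$. Choose a predictor $\rho$ whose redundancy over $T$ rounds is always at most $R$.

Our blind selectors keep an *imaginary history* $h$, which is initially empty. To *imagine* an input $z$ is to draw $x\sim\rho(\cdot|z,h)$ and append $(z,x)$ to $h$.

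For the analysis, fix $\mu$ and the real inputs and shortlists. Let $\tilde P$ be the law of the whole run of the blind selector through round $T$. Let $\tilde Q$ be its law when each imaginary observation is drawn from $\mu(\cdot|z)$ instead. By the chain rule,

$$K:=D(\tilde Q\|\tilde P)=\mathbf E_{\tilde Q}\sum D\big(\mu(\cdot|z)\,\|\,\rho(\cdot|z,h)\big), \tag{5}$$

where the sum runs over all imagined inputs. Under $\tilde Q$ the predictor faces true data from $\mu$ and a randomized input strategy, so its guarantee applies. The law $Q$ of the announcements under $\tilde Q$ satisfies $D(Q\|P)\le K$.

**Lemma 9** *Some blind selector $P$ respects the shortlists and has $\mathcal K_T^0(P,\mu)\le7R$ for all $\mu\in\mathcal C$.*

**Proof.** In round $t$, consider the game on $L_t\times\mathcal Z$ with payoff $g(\nu,z)=\Delta^2(\nu(\cdot|z),\rho(\cdot|z,h))$. Extend $g$ to mixed strategies by averaging. Since $L_t$ is finite, the minimax theorem gives finitely supported rational distributions $q$ on $L_t$ and $p$ on $\mathcal Z$ with

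$$\sup_zg(q,z)\le\min_{\nu\in L_t}g(\nu,p)+1/T.$$

If $\mathcal Z$ is countable, taking the first such pair in an enumeration makes the choice measurable.

The selector announces $e_t\sim q$ and reads $z_t$. According to a fair coin, it then imagines either $z_t$ or an input drawn from $p$. Exactly $T$ inputs are imagined, so $K\le R$. Because $\mu\in L_t$,

$$\mathbf E_{e_t\sim q}\Delta_t^2(\mu,e_t)\le2g(\mu,z_t)+2g(q,z_t)\le4\cdot\frac{g(\mu,z_t)+g(\mu,p)}2+\frac2T.$$

The fraction is the conditional expected error of $\rho$ on the imagined input. By (5), the expected sum of these fractions under $\tilde Q$ is at most $K$. Hence $\mathcal K_T^0\le5K+2\le7R$. □

Lemma 8 with $\xi=\rho$ now gives $S_T\le(18\cdot7+20)R$. This proves Theorem 3(i).

### 3.2 Arbitrary classes and few mind changes

To keep a hypothesis for many rounds, we replace single inputs by blocks. Extend $\rho$ to all histories by restarting it after every $T$ steps. Put

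$$n=\lfloor T/(200R)\rfloor,$$

and suppose for now that $n\ge1$.

For a block $b\in\mathcal Z^n$, let $\nu^b$ be the law of the $n$ observations under $\nu$. Let $\rho_h^b$ be their law when the inputs of $b$ are imagined after $h$. Define $d_h(\nu,b)=\mathrm{TV}(\nu^b,\rho_h^b)$, and extend $d_h$ to mixed strategies by averaging.

Both players of this game may have infinitely many strategies, so the minimax theorem is not directly available. The redundancy bound supplies a substitute.

**Lemma 10** *For each history $h$, at least one of the following holds.*

*(a) Some finitely supported rational distribution $q$ on $\mathcal C$ has $d_h(q,b)\le\frac34$ for all $b\in\mathcal Z^n$.*

*(b) Some finitely supported rational distribution $p$ on $\mathcal Z^n$ has $d_h(\nu,p)\ge\frac14$ for all $\nu\in\mathcal C$.*

**Proof.** Suppose both fail. By continuity, $\sup_bd_h(q,b)\ge\frac34$ and $\inf_\nu d_h(\nu,p)\le\frac14$ for all finitely supported $q$ and $p$. The minimax theorem does hold when one player is restricted to mixtures of finitely many strategies. We can therefore choose finitely supported $q_0,p_1,q_1,p_2,\dots$ in turn so that

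$$d_h(q_i,p_j)\ge\tfrac23\ \text{ for }i<j,\qquad d_h(q_i,p_j)\le\tfrac13\ \text{ for }i\ge j. \tag{6}$$

We show that a binary search in this array forces too much redundancy.

Let $I$ have $m$ independent fair binary digits $\beta_1,\dots,\beta_m$, most significant first. Let $J_l$ have the $m$ digits $\beta_1,\dots,\beta_{l-1},1,0,\dots,0$. Then $I\ge J_l$ exactly when $\beta_l=1$. Given $I$, draw $\nu\sim q_I$ and $b_l\sim p_{J_l}$ for $l=1,\dots,m$, independently.

Run $\rho$ from the empty history on $b_1,\dots,b_m$. Let $Q'$ be the joint law when $\nu$ generates the observations, and let $P'$ be the joint law when $\rho$ generates them. Then

$$K':=D(Q'\|P')\le R\lceil mn/T\rceil\le R+m/200. \tag{7}$$

Let $h_l$ be the history of this run before block $l$, and set

$$Y_l=\mathrm{TV}\big(\rho_{h_l}^{b_l},\rho_h^{b_l}\big),\qquad Y=\sum_{l\le m}(1-2\beta_l)Y_l.$$

Under $P'$, the digit $\beta_l$ is independent of the earlier digits, of $b_1,\dots,b_l$, and of $h_l$, taken jointly. Hence $\mathbf E_{P'}e^{\eta Y}\le e^{m\eta^2/2}$ for all $\eta>0$. Applying (1) and optimizing $\eta$ gives $\mathbf E_{Q'}Y\le\sqrt{2mK'}$.

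On the other hand, (6) gives $\mathbf E_{Q'}[(1-2\beta_l)\,d_h(\nu,b_l)]\ge\frac16$. Moreover,

$$|Y_l-d_h(\nu,b_l)|\le\mathrm{TV}\big(\nu^{b_l},\rho^{b_l}_{h_l}\big).$$

By Pinsker's inequality, Cauchy-Schwarz and the chain rule, the expected sum of these distances is at most $\sqrt{mK'/2}$. Thus

$$m/6\le\sqrt{2mK'}+\sqrt{mK'/2},$$

which means $K'\ge m/162$. For large $m$ this contradicts (7). □

For each $h$, fix a witness for (a) if there is one, and a witness for (b) otherwise. If $\mathcal X$ is uncountable, this can be done measurably as follows. Then $\mathcal Z$ is countable, so $\mathcal C$ has a countable subclass that is dense for inputwise convergence in total variation. Apply the lemma to this subclass and take first witnesses in an enumeration. Property (b) extends to all of $\mathcal C$ by continuity.

**Lemma 11** (Main auxiliary result) *Some blind selector $P$ has $\mathcal K_T^1(P,\mu)\le10^5R$ for all $\mu\in\mathcal C$.*

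**Proof.** If $n=0$, any constant announcement has cost at most $2T<400R$. So let $n\ge1$, which implies $T/n\le400R$. The selector works in *phases*, each of which runs as follows.

1. While (a) fails at $h$, *probe*: draw $b$ from the witness $p$ for (b), and imagine its $n$ inputs.
2. Draw $\theta$ from the witness $q$ for (a), and set a counter to zero.
3. In each real round $t$, announce $\theta$ and read $z_t$. Add $\Delta^2(\theta(\cdot|z_t),\rho(\cdot|z_t,h))$ to the counter, and then imagine $z_t$. End the phase once the counter exceeds $5$, the phase has lasted $n$ rounds, or $t=T$.

If more than $T$ probes would be needed in total, the selector *gives up* and announces a fixed hypothesis from then on. After round $T$ it keeps its last hypothesis. Let $N$ be the number of probes, and let $A$ be the number of phases that reach step 2.

*There are few probes.* The number $\tau$ of imagined inputs is a stopping time with $\tau\le T+nN$. Given the past, each segment of $T$ imagined inputs that is begun contributes at most $R$ to (5) in expectation. Therefore

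$$K\le R\,\mathbf E_{\tilde Q}\lceil\tau/T\rceil\le2R+\mathbf E_{\tilde Q}N/200.$$

By (b), Pinsker's inequality and Jensen's inequality, the conditional expected contribution of each probe to (5) is

$$\mathbf E_{b\sim p}D(\mu^b\|\rho_h^b)\ge2\,d_h(\mu,p)^2\ge\tfrac18.$$

So $\mathbf E_{\tilde Q}N\le8K$. Since $N\le T$, both quantities are finite, and we obtain

$$K\le3R,\qquad\mathbf E_{\tilde Q}N\le24R. \tag{8}$$

*There are few phases.* Call a phase *calm* if its counter never exceeds $5$. Consider a phase that reaches step 2 with history $h$. Let $b$ consist of the next $n$ real inputs, padded arbitrarily beyond round $T$. This block does not depend on the draw of $\theta$.

For $x\in\mathcal X^n$, let $C(x)$ be the value that the counter would reach over the whole block if the imaginary observations were $x$. For any two densities, $\int\sqrt{uv}=1-\Delta^2(u,v)/2\le e^{-\Delta^2(u,v)/2}$. Integrating one coordinate at a time, from last to first, gives

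$$\int\sqrt{\theta^b\rho_h^b}\;e^{C/2}\le1.$$

Consequently,

$$\rho_h^b(C>5)\le\mathrm{TV}(\theta^b,\rho_h^b)+\int_{C>5}\min(\theta^b,\rho_h^b)\le d_h(\theta,b)+e^{-5/2}.$$

Average over $\theta\sim q$ and use (a). Under $\tilde P$, each phase is thus calm with conditional probability at least $\frac18$.

Let $U$ be the number of calm phases. Since $e^{1/13}\big(1-\frac18(1-e^{-1})\big)\le1$, conditioning phase by phase gives

$$\mathbf E_{\tilde P}\exp(A/13-U)\le1.$$

A calm phase lasts $n$ rounds or ends at round $T$, so $U\le T/n+1\le401R$ on every run. Now (1) and (8) transfer the bound to $\tilde Q$:

$$\mathbf E_{\tilde Q}A\le13\,(K+401R)\le5252R.$$

*The total cost.* Each counter ends at a value of at most $7$. By the triangle inequality and (5), the expected error within the phases is at most $2K+14\,\mathbf E_{\tilde Q}A$. The phases cause at most $A$ mind changes.

Giving up costs at most $2T+1\le3T$, and it has $\tilde Q$-probability at most $\mathbf E_{\tilde Q}N/T$. Adding $D(Q\|P)\le K$, we get

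$$\mathcal K_T^1(P,\mu)\le3K+15\,\mathbf E_{\tilde Q}A+3\,\mathbf E_{\tilde Q}N\le10^5R.\qquad\Box$$

**Proof of Theorem 2.** It suffices to prove (3), and we may assume $\sum_iw_i=1$. With $R_0=0$, define for each $i$ and each $j\ge1$

$$T_{ij}=\sup\{T\ge0:1+R_T(\mathcal C_i)\le2^j\}.$$

We choose a blind selector $P_{ij}$ and a predictor $\rho_{ij}$ such that, for all $\mu\in\mathcal C_i$ and all finite $T\le T_{ij}$,

$$\mathcal K_T^1(P_{ij},\mu)\le10^5\,2^j,\qquad\mathrm{Red}_T(\rho_{ij})\le2^j. \tag{9}$$

If $T_{ij}=0$, any choice works. If $0<T_{ij}<\infty$, use Lemma 11 for $\mathcal C_i$ at horizon $T_{ij}$, together with its predictor.

If $T_{ij}=\infty$, then $\log|\mathcal C_i|\le2^j$. Indeed, any $M$ distinct hypotheses can be told apart with vanishing error probability by cycling through finitely many inputs. Fano's inequality then gives $\sup_TR_T\ge\log M$. So the uniform prior on constant paths and the uniform Bayes mixture satisfy (9).

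Let $P$ be the mixture of the $P_{ij}$, and let $\xi$ be the Bayes mixture of the $\rho_{ij}$, both with weights $w_i2^{-j}$. Mixing adds at most $\log w_i^{-1}+j\log2$ to each bound in (9). Given $i$ and $T$ with $R_T(\mathcal C_i)<\infty$, take the least $j$ with $T\le T_{ij}$. Then $2^j\le2(1+R_T(\mathcal C_i))$, and Lemma 8 with $a=1$ yields (3). □

**Proof of Corollary 5.** Start from a predictor whose worst-case error is arbitrarily close to $E_T$.

For (i), replace each prediction by an almost nearest distribution of the form $\nu(\cdot|z_t)$ with $\nu\in\mathcal C$. Up to an arbitrarily small term, this at most doubles its Hellinger distance to $\mu$. By (2), $R_T\le4(2+\log\kappa)E_T$.

For (ii), mix each prediction with the uniform distribution, giving the latter weight $\varepsilon=\min\{1,(1+E_T)/T\}$. Convexity of $\Delta^2$ and (2) give $R_T\le(2+\log(k/\varepsilon))(E_T+2\varepsilon T)$.

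In both cases, apply Theorem 2. □

### 3.3 Sequence prediction

When the input is the past, we cannot probe with inputs of our choice. A symmetry between the truth and a posterior sample takes the place of the probes.

**Proof of Theorem 4.** Up to time $T$, a hypothesis is a point in a finite product of simplices. Both sides of the claim are uniformly continuous in this point, with a modulus that does not depend on the selector. We may therefore replace $\mathcal C$ by a sufficiently fine finite net inside it, at the price of increasing $c$ by one.

There are then finitely many deterministic selectors. By the minimax theorem, it suffices to find, for each prior $w$, a selector that satisfies the claim on average over $\mu\sim w$.

The selector works in phases. For a phase starting in round $s$, let $\tau(\nu)$ be the first $t\in\{s,\dots,T\}$ with $\sum_{r=s}^t\Delta_r^2(\nu,\rho)>\frac1{16}$, or $T$ if there is none. Whether $\tau(\nu)\le t$ is determined by $x_{<t}$. The selector draws $\theta$ from the current posterior and keeps it through round $\tau(\theta)$.

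Given the past, $\mu$ and $\theta$ are independent and identically distributed. If $\rho$ generated the remaining observations, the event $B=\{\tau(\mu)\le\tau(\theta)\}$ would thus have probability at least $\frac12$.

Fix $\mu$ and $\theta$. Consider the process that follows $\mu$ before round $\tau(\mu)$ and follows $\rho$ from then on. It gives $B$ the same probability as $\mu$ does. On every path, its one-step squared Hellinger distances to $\rho$ sum to at most $\frac1{16}$. Backward induction, using $(1-u)(1-v)\ge1-u-v$ for $u,v\geq0$, shows that the Hellinger affinity between the laws of the two processes is at least $1-\frac1{32}$. Their total variation distance is therefore at most $\frac14$. So $B$ has true conditional probability at least $\frac14$.

On $B$, either the phase is the last one, or $\rho$ incurs error above $\frac1{16}$ during it. Let $\bar E$ be the $w$-average of $\mathrm{Err}_T(\rho)$. The number $A$ of phases then satisfies $\frac14\mathbf EA\le1+16\bar E$.

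Each phase adds at most $3$ to $\sum_t\Delta_t^2(\hat\nu_t,\rho)$ and causes at most one mind change. The average of $\mathrm{Err}_T+\mathrm{Chg}_T$ is therefore at most $2\bar E+7\,\mathbf EA\le450\,(1+\bar E)$. □

### 3.4 How small can the cost of selection be?

**Proof of Theorem 3(ii).** Present a fixed finite shortlist $L$ in every round. Averaging the selector's prediction over its coins gives a predictor with all probabilities at least $\delta$. By convexity, its error is no larger than the selector's. So (2) gives $R_T(L)\le(2+\log\delta^{-1})S_T$.

The predictors form a compact product of simplices. For each $\mu$ and each input strategy, the redundancy is lower semicontinuous on this space. The finite intersection property yields $R_T(\mathcal C)=\sup_LR_T(L)$. □

For noise-free classes, redundancy may come from rare surprises, each of which causes only one mistake. The adversary must use the shortlists to release this information gradually.

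**Proof of Theorem 3(iii).** Regard hypotheses as functions $\mathcal Z\to\mathcal X$. The error is then twice the expected number of mistakes.

For $V\subset\mathcal C$, let $G_t(V)$ be the largest number of observation sequences of length $t$ that members of $V$ produce under a single input strategy. With $V_{z,x}=\{\nu\in V:\nu(z)=x\}$, we have

$$\sum_xG_{t-1}(V_{z,x})\le G_t(V).$$

With $t$ rounds left and consistent set $V$, a predictor can thus give $x$ probability at least $G_{t-1}(V_{z,x})/G_t(V)$. This is the normalized maximum likelihood construction (compare [LAR24]). Telescoping gives $R_T\le\Lambda:=\log G_T(\mathcal C)$.

Assume $\Lambda>2$, as there is otherwise nothing to prove. Fix a strategy $\sigma$ that attains $G_T(\mathcal C)$, and let $V$ contain one hypothesis for each of its observation sequences. Put

$$m=\lceil\Lambda/(2\log k)\rceil\le T,\qquad n=\lceil T/m\rceil.$$

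Cut the decision tree of $\sigma$ into $m$ layers of depth at most $n$.

Fix a selector. The law of its next announcement is determined by the earlier moves and the current shortlist, so we may use that law in constructing a fixed sequence of moves. We shrink $V$ in steps. Its members always lie in all earlier shortlists, agree with all observations given so far, and reach a common node of the tree at the top of the current layer. At the end we choose any $\mu\in V$.

In a step, let $\pi$ be uniform on $V$, and let $f(z)$ be a most frequent label at $z$ in $V$. Put $M_z=\{\nu\in V:\nu(z)\ne f(z)\}$. Let $F$ be the set of at most $n$ inputs that $\sigma$ asks in the current layer when it is answered by $f$.

If $\pi(\bigcup_{z\in F}M_z)\le\frac12$, discard this union and move to the next layer. Such a *passive* step uses no rounds and lowers $\log|V|$ by at most $\log2$.

Otherwise the step is *active*. Enumerate $F$ greedily as $y_1,y_2,\dots$, so that each set $B_j=M_{y_j}\setminus\bigcup_{l<j}M_{y_l}$ has the largest possible mass $p_j$. Then $p_1\ge p_2\ge\cdots$ and $\sum_jp_j>\frac12$.

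*Case 1: $p_1\ge2^{-20}$.* Two labels at $y_1$ each have mass at least $2^{-20}/k$. Present the shortlist $V$ and the input $y_1$. Answer with whichever of these two labels the selector is less likely to predict, and keep the consistent hypotheses. A mistake has probability at least $\frac12$, and $\log|V|$ falls by at most $21\log k$.

*Case 2: $p_1<2^{-20}$.* Since $\sum_{i\ge20}2^{-i/2}<\frac12$, there is an $i\ge20$ for which

$$J=\{j:2^{-i-1}\le p_j<2^{-i}\}\quad\text{satisfies}\quad|J|\ge2^{i/2}.$$

By the greedy choice at the first index of $J$, we have $\pi(M_{y_l}\cap\bigcup_{j\in J}B_j)<2^{-i}$ for all $l\in J$.

Retain each index of $J$ independently with probability $\frac14$. For a retained $j$, let $V_j$ be $B_j$ with the sets $M_{y_l}$ of all other retained indices removed. The expected total mass of these disjoint sets is at least

$$\tfrac14|J|\,2^{-i-1}-\tfrac1{16}|J|\,2^{-i}=|J|\,2^{-i-4}.$$

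Fix an outcome with at least this mass. Each $V_j$ has mass below $2^{-i}$, so the number $N$ of sets with mass at least $2^{-i-5}$ is at least $|J|/32$. Keep only these sets. Members of $V_j$ disagree with $f$ at $y_j$ and agree with $f$ at the other kept inputs.

While $r\ge2$ sets remain, present their union as the shortlist. The selector chooses from some $V_j$ with probability at least $1/r$. Present $y_j$, answer $f(y_j)$, and discard $V_j$. The last remaining set becomes the new $V$. The expected number of mistakes is at least

$$\sum_{r=2}^N\frac1r\ge\log\frac N2\ge\Big(\frac i2-6\Big)\log2\ge\frac i5\log2,$$

while $\log|V|$ falls by at most $(i+5)\log2\le\frac{5i}4\log2$.

In both cases an active step takes at most $n$ rounds. Its expected error is at least $1$, and also at least the fall of $\log|V|$ divided by $21\log k$.

Stop after $m$ active steps or $m$ passive steps, whichever comes first. In the first event the error is at least $m\ge\Lambda/(2\log k)$. In the second, $|V|=1$, so the active steps have lowered $\log|V|$ by at least $\Lambda-m\log2\ge(\Lambda-2)/2$.

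At most $mn\le2T$ rounds have been played, so $S_{2T}\ge(\Lambda-2)/(42\log k)$. Restarting a selector shows that $S_{2T}\le2S_T$, and the claim follows. □

We close with two examples without shortlists. The first shows that $R_T$ cannot be replaced by $E_T$ in Theorem 2, and that randomization is necessary. It uses the coupon collector argument familiar from proper batch learning [BHMZ20].

**Example 12** Let $\mathcal C$ consist of the indicator functions of the single points of a set of size $M+1\ge5$. Predicting zero until the special point appears shows that $E_T\le2$.

Draw $\mu$ uniformly, and draw the inputs independently and uniformly from the other $M$ points. Let $T=\lceil\frac14M\log M\rceil$. Before each round, the number of those $M$ points not yet seen has mean at least $\sqrt M$ and variance at most its mean. It is therefore positive with probability at least $\frac12$. Given the history, $\mu$ is uniform on the unseen points, so any selector holds a false hypothesis with probability at least $\frac14$. A false hypothesis errs with probability $1/M$. Hence the error is at least $\frac18\log M=\Omega(\log T)$.

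A deterministic selector does far worse. Presenting the point of its current hypothesis, with label zero, makes it err in each of the first $M$ rounds.

The second example shows that order $R_T$ mind changes can be necessary even for sublinear error.

**Example 13** Let $\mathcal C$ consist of all binary functions on $m$ inputs, so that $R_T\le m\log2$. Let $m$ divide $T$, draw $\mu$ uniformly, and present each input for $T/m$ consecutive rounds.

At the start of each stretch, the held hypothesis is wrong on the new input with probability $\frac12$. The selector must then change its mind within the stretch or incur error $2T/m$. On average over $\mu$,

$$\mathrm{Chg}_T+\frac m{2T}\,\mathrm{Err}_T\ge\frac m2.$$

A selector with at most $m/4$ expected mind changes for every $\mu$ thus has error at least $T/2$ for some $\mu$.

## References

[BF72] J. M. Barzdin and R. V. Freivalds. On the prediction of general recursive functions. *Soviet Mathematics Doklady*, 13:1224–1228, 1972.

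[BHMZ20] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

[BPS09] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[CM26] Z. Chase and I. Mehalel. Optimal randomized proper online learning. arXiv:2609.21445, 2026.

[CMB22] F. Chen, S. Mei, and Y. Bai. Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745, 2022.

[DG22] C. Daskalakis and N. Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. In *STOC*, 2022. arXiv:2111.08911.

[GVW10] S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *COLT*, 2010.

[HLM21] S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *COLT*, 2021. arXiv:2102.01646.

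[LAR24] Z. Liu, I. Attias, and D. M. Roy. Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. In *NeurIPS*, 2024.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[PH05] J. Poland and M. Hutter. Asymptotics of discrete MDL for online prediction. *IEEE Trans. Inform. Theory*, 51(11):3780–3795, 2005.

[Pol06] J. Poland. Consistency theorems for discrete Bayesian learning. Technical Report TCS-TR-A-06-23, Hokkaido University, 2006.

[Sol78] R. J. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Trans. Inform. Theory*, 24:422–432, 1978.

[YB98] Y. Yang and A. R. Barron. An asymptotic property of model selection criteria. *IEEE Trans. Inform. Theory*, 44(1):95–116, 1998.

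[Zha06] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5):2180–2210, 2006.
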